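\documentclass{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cU}{{\cal U}}
\newcommand{\hf}{{\textstyle\frac{1}{2}}}

\begin{document}

\title[Sherrington-Kirkpatrick model at $T_c-T\sim N^{-1/6}$]%
      {Sherrington-Kirkpatrick model at $T_c-T\sim N^{-1/6}$:
       the quartic theory as a scaling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Sherrington-Kirkpatrick model with $N$ Ising spins, Gaussian couplings and
no external field is studied at temperature $T=1-\tau$, with
$\tau N^{1/6}\to c\in(0,\infty)$. We prove that the logarithm of the partition
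function, minus an explicit constant and divided by $\tau N^{1/3}$, converges in
law, and we identify the limit. It is the renormalized maximum, over unit
vectors in infinite dimension, of a quadratic form whose coefficients are the
Airy$_1$ point process plus an independent Gaussian quartic form of strength
$c/\sqrt6$. The maximum diverges with the dimension, and we show that
subtracting the Replica Symmetric term alone leaves a finite limit. As $c\to0$
the law reduces to that of Tracy and Widom. For every $c>0$ the limit is not a
function of the Airy process.
\end{abstract}

\maketitle

\section{Introduction:}
Consider $N$ Ising spins $\sigma_i=\pm1$ with energy $-H(\sigma)$, where
\begin{equation}
 H(\sigma)=\frac12\sum_{ij}W_{ij}\,\sigma_i\sigma_j
\end{equation}
and $W$ is drawn from the Gaussian Orthogonal Ensemble (GOE): its entries are
centred, independent up to symmetry, and of variance $(1+\delta_{ij})/N$. This
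is the Sherrington-Kirkpatrick (SK) model in zero field \cite{SK}. The diagonal
of $W$ only adds to $H$ a constant of order one. The covariance of $H$ is
$NQ^2/2$, where $Q=\sigma\cdot\sigma'/N$ is the overlap. We write
$\lambda_1\geq\cdots\geq\lambda_N$ for the eigenvalues of $W$, and
\begin{equation}
 Z_N=2^{-N}\sum_\sigma\rme^{\beta H(\sigma)},\qquad \beta=1/T,\qquad \tau=1-T .
\end{equation}

The limit of $N^{-1}\ln Z_N$ is given by the Parisi formula
\cite{Parisi,Guerra,Talagrand}. Near $T_c=1$ it is usually studied by expanding
the replica Lagrangian in powers of the overlap matrix \cite{Parisi,BM}, where
replica symmetry is broken by the quartic term
$\frac1{12}\sum_{a\neq b}Q_{ab}^4$. Crisanti and De Dominicis \cite{CD} carried
out the expansion to fourth order with its true coefficients, around both the
paramagnetic and the Replica Symmetric (RS) solution. They found that the fully
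broken solution survives only down to $T\simeq0.915$ and $T\simeq0.549$,
respectively. At a fixed temperature any such truncation is an approximation.
One may then ask whether there is a regime in which the quartic theory is
exact, fluctuations included, and what it predicts there.

Aspelmeier, Billoire, Marinari and Moore \cite{ABMM} argued that a sample of $N$
spins sustains a number of steps of replica symmetry breaking of order
$\tau N^{1/6}$. The natural candidate is therefore
\begin{equation}
\label{eq:window}
 \tau N^{1/6}\to c\in(0,\infty).
\end{equation}

Rigorous results on fluctuations lie on either side of this regime. For $T>1$
they are Gaussian \cite{ALR}. The spherical model, whose free energy depends
only on the eigenvalues, has Tracy-Widom fluctuations below $T_c$
\cite{BL,Landon,JKOP}. Du and Huang \cite{DH1,DH2} showed that at $T_c$ the
Ising and spherical partition functions are asymptotically equal. Cheng, Liu,
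Shao and Xu \cite{CLSX} carried the spherical limit laws over to the Ising model
for $\tau=o(N^{-1/4})$. At fixed $T<1$, the preprint \cite{OAI} shows that the
variance of $\ln Z_N$ is of order $N^{1/3}$ and that the standardized free
energy has a limit law.

Here we determine the limit in the regime (\ref{eq:window}). Put
$\chi_k^N=N^{2/3}(2-\lambda_k)$. These variables converge jointly in law to the
reflected Airy$_1$ process $\chi_1<\chi_2<\cdots$, and $-\chi_1$ has the GOE
Tracy-Widom law \cite{RRV}. Independently of $\chi$, let
\begin{equation}
 \Gamma(u)=\sum_{ijkl}g_{ijkl}\,u_iu_ju_ku_l,\qquad
 \E\,\Gamma(u)\Gamma(u')=(u\cdot u')^4,
\end{equation}
with independent standard Gaussian $g_{ijkl}$. We identify $\R^n$ with the
sequences that vanish beyond the index $n$, and we set
$\overline{S}_n=(12n/\pi^2)^{1/3}$.

\begin{theorem}
\label{th:limit}
For every $g\geq0$ the limit
\begin{equation}
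\label{eq:limit}
 {\cal E}(g)=\lim_{n\to\infty}\Bigl\{\max_{u\in\R^n,\ |u|=1}
 \Bigl[-\frac12\sum_k\chi_ku_k^2+g\,\Gamma(u)\Bigr]-2g^2\,\overline{S}_n\Bigr\}
\end{equation}
exists in probability and is finite. As $g\to0$, ${\cal E}(g)\to-\chi_1/2$ in
probability. For $g>0$ one has $0<{\rm Var}({\cal E}(g)\,|\,\chi)\leq g^2$
almost surely.
\end{theorem}

\begin{theorem}
\label{th:main}
For the zero field SK model with Ising spins and GOE couplings, in the regime
(\ref{eq:window}),
\begin{equation}
\label{eq:main}
 \frac{1}{\tau N^{1/3}}\Bigl[\ln Z_N
 -N\Bigl(\beta-\frac34-\frac12\ln\beta-\frac{\tau^4}{12}\Bigr)\Bigr]
 \longrightarrow {\cal E}\Bigl(\frac{c}{\sqrt6}\Bigr)
\end{equation}
in law, jointly with the convergence of any finite number of the $\chi^N_k$.
\end{theorem}

The fluctuations are thus of order $N^{1/6}$, as in the low temperature phase,
and the edge of the spectrum does not determine them.

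The proof passes through a spherical model with two-spin and four-spin
interactions. Its resemblance to the SK model near $T_c$ goes back to
Nieuwenhuizen \cite{Nieu}; see also the expansion around a spherical
approximation in \cite{CDS}. We borrow several tools: the average over
eigenvectors at fixed spectrum from \cite{DH1}, Gaussian comparison from
\cite{Kahane,Guerra}, the coupling of two replicas from \cite{GT}, successive
Gaussian conditioning from \cite{Bolt}, and the restriction to a band around a
magnetization from \cite{Subag}. The analogue of (\ref{eq:limit}) with a linear
form in place of $\Gamma$, which a Lagrange multiplier solves, was studied in
\cite{FLD,Kiv}.

The paper is arranged as follows. In Section \ref{sec:ground} we expand the
maximum in (\ref{eq:limit}) around its RS value and prove Theorem
\ref{th:limit}. In Section \ref{sec:sph} we prove (\ref{eq:main}) for the
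spherical $2+4$ model. In Section \ref{sec:ising} we replace its spins by Ising
spins, one at a time, which gives Theorem \ref{th:main}. Section
\ref{sec:conc} contains the conclusions, and the Appendix the estimates on the
spectrum.

An event holds with overwhelming probability (w.o.p.) if its complement has
probability smaller than every negative power of the large parameter, which
will be $L$ or $N$. All the energies and free energies below have polynomially
bounded second moments, so such complements can be ignored in their
expectations.

\section{Expansion of the quartic problem around the RS value:}
\label{sec:ground}
In this section $1=a_1\leq a_2\leq\cdots$ is a deterministic sequence, finite or
infinite, and
\begin{equation}
\label{eq:hyp}
 a_k\geq\kappa\,k^{2/3},\qquad 0\leq g\leq g_0 .
\end{equation}
Constants depend only on $\kappa>0$ and $g_0$. We write $a$ for the diagonal
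matrix with entries $a_k$, and
\begin{equation}
\fl
 A(u)=u\cdot au,\quad F(u)=-\hf A(u)+g\Gamma(u),\quad
 E_n=\max_{u\in\R^n,\,|u|=1}F(u),\quad S_n=\sum_{k\leq n}\frac1{a_k}.
\end{equation}
On the unit sphere $\E(\Gamma(u)-\Gamma(u'))^2\leq4|u-u'|^2$. The
Sudakov-Fernique inequality then compares $\Gamma(u)$ with $2z\cdot u$, where
$z$ is a standard Gaussian vector. For any $b_k>0$ it gives the RS bound
\begin{equation}
\label{eq:RS}
 \E\max_{u\in\R^n,\,|u|=1}\Bigl[g\Gamma(u)-\frac12\sum_kb_ku_k^2\Bigr]
 \leq2g^2\sum_{k\leq n}\frac1{b_k}.
\end{equation}
We show that the RS value $2g^2S_n$ contains the whole divergence of $E_n$.

\begin{proposition}
\label{pr:cauchy}
Under (\ref{eq:hyp}), for all $n\leq n'$,
\begin{equation}
 \E\,\bigl|(E_{n'}-2g^2S_{n'})-(E_n-2g^2S_n)\bigr|\leq C\,n^{-1/130}.
\end{equation}
\end{proposition}

\subsection{Effective energy of the first $L$ modes}
Let $L$ be large and $L\leq n\leq L^{21}$. For $m\in\R^L$ and $k>L$ put
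$h_k(m)=\partial_k\Gamma(m)$. These fields are independent of each other and of
$\Gamma|_{\R^L}$, and have covariance $4(m\cdot m')^3$. Let
$\mu(u)=u\cdot\nabla F(u)=4g\Gamma(u)-A(u)$. On the unit sphere of $\R^L$ define
\begin{equation}
\label{eq:V}
\fl
 V(m)=F(m)+\frac{g^2}{2}\sum_{L<k\leq n}\frac{h_k(m)^2}{a_k}
      -2g^2\mu(m)\sum_{L<k\leq n}\frac1{a_k^2},\qquad V^*=\max V .
\end{equation}
We shall bound $E_n$ on both sides by $V^*$. Let ${\cal K}$ be the set of unit
$m\in\R^L$ with $A(m)\leq C_1L^{1/3}$, where $C_1$ is a large constant.

\begin{lemma}
\label{le:unif}
W.o.p., for all unit $m\in\R^L$,
\begin{equation}
\label{eq:Gam}
 |\Gamma(m)|\leq C\sqrt L,\qquad g|\Gamma(m)|\leq A(m)/8+CL^{1/3}.
\end{equation}
Moreover, for all integers $D\in[L,n]$, all intervals $B\subset(D,2D]\cap[1,n]$
and $l=0,1,2$,
\begin{equation}
\label{eq:chaos}
 \Bigl|\sum_{k\in B}\frac{h_k(m)^2-4}{a_k^l}\Bigr|\leq D^{1/2-2l/3}\times
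 \left\{\begin{array}{ll} CL^{1/2} & \mbox{for all unit } m,\\
                          C'L^{5/12} & \mbox{for } m\in{\cal K}.\end{array}\right.
\end{equation}
Only $C'$ depends on $C_1$.
\end{lemma}

\begin{proof}
The bounds (\ref{eq:Gam}) follow from the comparison with $2z\cdot m$, from
(\ref{eq:RS}) with $b_k=a_k/4$, and from Gaussian concentration.

The sum in (\ref{eq:chaos}) is the restriction to the sphere of the homogeneous
polynomial $\Pi(m)=\sum_Ba_k^{-l}(h_k(m)^2-4|m|^6)$, of degree six. On the unit
ball $|\nabla\Pi|\leq6\sup|\Pi|$ \cite{Kellogg}. Hence the supremum of $|\Pi|$
on the unit sphere of $\R^d$ is at most twice its maximum on a net of $C^d$
points. For $d\leq L$, Bernstein's inequality bounds this maximum by
$CD^{-2l/3}\sqrt{Dd}$, with probability at least $1-\rme^{-d}$. The choice $d=L$
gives the first line. Next take $d=\lfloor L^{3/4}\rfloor$. By (\ref{eq:hyp}) a
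point of ${\cal K}$ lies within $\Or(L^{-1/12})$ of its projection on $\R^d$.
The gradient bound then gives the second line, since
$L^{3/8}+L^{1/2-1/12}\leq2L^{5/12}$.
\end{proof}

Summing (\ref{eq:chaos}) over dyadic intervals, and writing $e_k$ for the
coordinate vectors, we obtain w.o.p.
\begin{equation}
\label{eq:Vcrude}
\fl
 V(m)\leq2g^2(S_n-S_L)-\frac{A(m)}{4}+CL^{1/3},\qquad
 V(e_1)\geq2g^2(S_n-S_L)-CL^{1/3}.
\end{equation}
For $C_1$ large, every maximizer of $V$ is therefore in ${\cal K}$. On
${\cal K}$ both $g|\Gamma|$ and $|\mu|$ are $\Or(L^{1/3})$.

\subsection{Upper bound}
Consider the sphere $|u|^2=\varrho$ in $\R^n$. We need $\varrho=1$ now, and
$\varrho=1/\tau$ in Section \ref{sec:sph}. Write $u=x+y$ with $x\in\R^L$ and
$y\perp\R^L$, and $x=sm$ with $s=|x|$; the set $x=0$ can be ignored. Define the
tangent field
\begin{equation}
 Y(u)=\Gamma(m)+\nabla\Gamma(m)\cdot(u-m)=(4s-3)\Gamma(m)+\sum_{k>L}h_k(m)y_k .
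\end{equation}
Let $\Gamma'$ be an independent copy of $\Gamma$, and put
$X(u)=\Gamma(u)+\sqrt{12}\,(1-s)\Gamma'(m)$. With $q=u\cdot u'$ and
$q_0=m\cdot m'$ we have $y\cdot y'=q-ss'q_0$, and a direct computation gives
\begin{equation}
 \E X(u)X(u')-\E Y(u)Y(u')=q^4-4q_0^3\,q+3q_0^4\geq0 .
\end{equation}
At $u=u'$ this difference is the constant $\varrho^4-4\varrho+3$. By Jensen's
inequality, replacing $\Gamma$ by $X$ can only increase an expected free energy.
Gaussian interpolation between $X$ and $Y$ then gives, for $\Lambda>0$ and the
uniform probability $\rmd u$ on the sphere,
\begin{equation}
\label{eq:kahane}
\fl
 \E\ln\int\rme^{\Lambda F(u)}\rmd u\leq
 \E\ln\int\rme^{\Lambda[-A(u)/2+gY(u)]}\rmd u
 +\frac{\Lambda^2g^2}{2}(\varrho^4-4\varrho+3).
\end{equation}

The new exponent is quadratic in $y$. For $|\nu|\leq\nu_0=\kappa L^{2/3}/2$,
completing the square and using $|y|^2=\varrho-s^2$ yields
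\begin{equation}
\label{eq:square}
\fl
 -\hf A(u)+gY(u)=B(x,\nu)+\frac\nu2(\varrho-1)
 -\frac12\sum_{k>L}(a_k+\nu)\Bigl(y_k-\frac{gh_k(m)}{a_k+\nu}\Bigr)^2,
\end{equation}
where
\begin{equation}
\fl
 B(x,\nu)=-\frac{s^2}{2}A(m)+(4s-3)g\Gamma(m)+\frac\nu2(1-s^2)
 +\frac{g^2}{2}\sum_{k>L}\frac{h_k(m)^2}{a_k+\nu}.
\end{equation}

\begin{lemma}
\label{le:upper}
W.o.p.\ there is a measurable function $\nu(x)\in[-\nu_0,\nu_0]$ such that
$B(x,\nu(x))\leq V^*+CL^{-1/12}$ for all nonzero $x\in\R^L$.
\end{lemma}

\begin{proof}
Put $t=1-s^2$, so that $|s-1|\leq|t|$. If $m\in{\cal K}$ and $|t|\leq L^{-1/4}$,
take $\nu=\mu(m)$. Then
\[
 B=F(m)-2g\Gamma(m)(s-1)^2+\frac{g^2}{2}\sum_{k>L}\frac{h_k(m)^2}{a_k+\mu(m)}.
\]
The second term is $\Or(L^{-1/6})$. By (\ref{eq:chaos}),
$\sum h_k^2/a_k^2=4\sum a_k^{-2}+\Or(L^{-5/12})$ and
$\sum h_k^2/a_k^3=\Or(L^{-1})$. Expanding in $\mu(m)$ gives
$B=V(m)+\Or(L^{-1/12})$.

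In all other cases take $\nu=\pm\nu_0$, with the sign opposite to that of $t$.
By (\ref{eq:Gam}) and the first line of (\ref{eq:chaos}),
\[
\fl
 B-2g^2(S_n-S_L)\leq-\frac{s^2}{2}A(m)+g|\Gamma(m)|
 -\Bigl(\frac{\nu_0}{2}-C\sqrt L\Bigr)|t|+CL^{1/3}.
\]
If $s^2<1/2$ the right side is at most $-\nu_0/8$. If $s^2\geq1/2$ it is at most
$-A(m)/8-\nu_0|t|/4+CL^{1/3}$, and either $A(m)>C_1L^{1/3}$ or $|t|>L^{-1/4}$.
For $C_1$ large, (\ref{eq:Vcrude}) gives $B\leq V(e_1)$ in both cases.
\end{proof}

Taking $\varrho=1$ and $\Lambda\to\infty$ in (\ref{eq:kahane}), we conclude that
\begin{equation}
\label{eq:Eup}
 \E E_n\leq\E V^*+CL^{-1/12}.
\end{equation}

\subsection{Lower bound}
We now build a vector of energy close to $V^*$ while looking at only a small
part of $\Gamma$. The unexamined part will be needed in Section \ref{sec:sph}.
The notation $\Or_\prec(\xi)$ stands for a quantity which, for every
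$\epsilon>0$, is w.o.p.\ at most $L^\epsilon\xi$ in modulus.

\begin{lemma}
\label{le:lower}
There are a random subspace $\cV$, with $\R^L\subset\cV\subset\R^n$ and
$\dim\cV\leq L+C\ln L$, and a unit vector $u^*\in\cV$, such that
\begin{equation}
 F(u^*)=V^*+\Or_\prec(L^{-1/12}).
\end{equation}
Given $\cV$, $u^*$ and the values of $\nabla\Gamma$ on $\cV$, the field
$\Gamma(u^*+v)-\Gamma(u^*)-\nabla\Gamma(u^*)\cdot v$, for $v\perp\cV$, is centred
Gaussian with covariance $(1+v\cdot v')^4-1-4\,v\cdot v'$.
\end{lemma}

\begin{proof}
Write $\Gamma(u)=G(u,u,u,u)$, where $G$ is a standard Gaussian element of the
space of symmetric tensors. To know $\nabla\Gamma$ on a subspace $\cV$ is to know
the components of $G$ with at least three arguments in $\cV$. Suppose $\cV$ is
enlarged one vector at a time, each vector being determined by what is already
known. Then the components orthogonal to the known ones remain standard
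Gaussian. Our construction is of this type, which gives the last statement.

{\it Construction.} Let $D_j=\min(2^jL,n)$ and $B_j=(D_j,D_{j+1}]$. Start from
$\cV_0=\R^L$ and a maximizer $m_0$ of $V$. Given $\cV_j\subset\R^{D_j}$ and a
unit vector $m=m_j\in\cV_j$, put
\begin{equation}
 y=g\sum_{k\in B_j}\frac{\partial_k\Gamma(m)}{a_k}\,e_k,\qquad
 r_j=|y|^2,\qquad p_j=A(y)=g\nabla\Gamma(m)\cdot y .
\end{equation}
Let $\cU$ be the space of vectors in $\R^{D_{j+1}}$ orthogonal to $\cV_j$, $y$,
$am$, $ay$ and $\nabla\Gamma(m)$. Let $a_\cU$ be the compression of $a$ to $\cU$,
and let $\zeta$ be the projection of $\nabla^2\Gamma(m)y$ on $\cU$. Put
\begin{equation}
\fl
 w=g\,a_\cU^{-1}\zeta,\quad p_j'=A(w)=g\,\zeta\cdot w,\quad
 m_{j+1}=\alpha m+y+w,\quad \alpha=\sqrt{1-r_j-|w|^2}.
\end{equation}
Form $\cV_{j+1}$ by adding first $y$ and then $w$. We stop when $D_j=n$, after
$\Or(\ln L)$ steps, and call the result $u^*$, $\cV$. We also stop if
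$r_j+|w|^2>1$; the bounds below show that w.o.p.\ this does not happen.

{\it The fields.} The projection of $m_j$ on $\R^L$ is $b_jm_0$, with
$0\leq b_j\leq1$. The vector $m_j$ depends only on the couplings with all
indices at most $D_j$, and on those with at least three indices at most $L$.
Given these,
\begin{equation}
\label{eq:fields}
 \partial_k\Gamma(m_j)=b_j^3\,h_k(m_0)+2(1-b_j^6)^{1/2}z_k,\qquad k\in B_j,
\end{equation}
with independent standard Gaussian $z_k$. By (\ref{eq:chaos}) with $l=0$, the
squares of these fields add up to $\Or(D_j)$ w.o.p. Hence
$r_j=\Or(D_j^{-1/3})$ and $p_j=\Or(D_j^{1/3})$.

Given $\nabla\Gamma$ on $\cV_j$, the vector $\zeta$ is centred Gaussian in $\cU$
with covariance $12r_j$ times the identity. The space $\cU$ has codimension at
most $2j+4$ in the span of the $e_k$ with $L<k\leq D_{j+1}$. By interlacing,
$\Tr a_\cU^{-1}=S_{D_{j+1}}-S_L+\Or(1)$ and $\Tr a_\cU^{-2}=\Or(L^{-1/3})$.
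Therefore
\begin{equation}
\label{eq:w}
 |w|^2=\Or_\prec(r_jL^{-1/3}),\qquad
 p_j'=12g^2r_j\,(S_{D_{j+1}}-S_L)+\Or_\prec(r_j).
\end{equation}
In particular $p'_j=\Or(1)$ and $1-b_j=\Or(L^{-1/3})$ w.o.p. Squaring
(\ref{eq:fields}) gives, for $l=1,2$,
\[
\fl
 \sum_{k\in B_j}\frac{(\partial_k\Gamma(m_j))^2-4}{a_k^l}
 =b_j^6\sum_{k\in B_j}\frac{h_k(m_0)^2-4}{a_k^l}+\Or_\prec(D_j^{1/2-2l/3}).
\]
Since $m_0\in{\cal K}$, the second line of (\ref{eq:chaos}) now yields
\begin{eqnarray}
\fl
 p_j=g^2\sum_{k\in B_j}\frac{h_k(m_0)^2}{a_k}+\Or_\prec(L^{-1/12})
    =4g^2(S_{D_{j+1}}-S_{D_j})+\Or_\prec(L^{1/4}),
\label{eq:p}\\
\fl
 r_j=4g^2\sum_{k\in B_j}a_k^{-2}+\Or_\prec(L^{-5/12}).
\label{eq:r}
\end{eqnarray}

{\it The energy.} The vectors $m$ and $y$ have disjoint supports, and $w\in\cU$.
Thus
\begin{equation}
 A(m_{j+1})=\alpha^2A(m)+p_j+p_j' .
\end{equation}
Expand $\Gamma(\alpha m+y+w)$ by multilinearity. The term $G(m,m,m,w)$ vanishes,
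and $12\,G(m,m,y,w)=\zeta\cdot w$. Given $\zeta$ and $\nabla\Gamma$ on $\cV_j$,
every other component with at most two arguments $m$ is a centred Gaussian of
standard deviation $\Or(r_j+|w|^2)$. Hence
\begin{equation}
 g\Gamma(m_{j+1})=\alpha^4g\Gamma(m)+\alpha^3p_j+\alpha^2p_j'+\Or_\prec(r_j).
\end{equation}
Summing these two relations shows that $A(m_j)$ and $g|\Gamma(m_j)|$ are
$\Or(D_j^{1/3})$. Expanding them in $1-\alpha^2$ then gives
\begin{eqnarray*}
\fl
 \mu(m_{j+1})-\mu(m_j)=3p_j+\Or_\prec(1),\\
\fl
 F(m_{j+1})-F(m_j)=\frac{p_j}{2}+\frac{p_j'}{2}
 -\frac{r_j}{2}\bigl[\mu(m_j)+3p_j\bigr]+\Or_\prec(L^{-1/3}).
\end{eqnarray*}
By the first of these and (\ref{eq:p}),
\[
 \mu(m_j)+3p_j=\mu(m_0)+12g^2(S_{D_{j+1}}-S_L)+\Or_\prec(L^{1/4}).
\]
The middle term cancels $p_j'$, see (\ref{eq:w}), and we are left with
\begin{equation}
\label{eq:cancel}
 F(m_{j+1})-F(m_j)=\hf p_j-\hf r_j\,\mu(m_0)+\Or_\prec(L^{-1/12}).
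\end{equation}
Sum over $j$, using (\ref{eq:p}), (\ref{eq:r}) and $\mu(m_0)=\Or(L^{1/3})$. The
result is $F(u^*)=V(m_0)+\Or_\prec(L^{-1/12})$.
\end{proof}

The two terms that cancel in (\ref{eq:cancel}) can each be of order one at every
dyadic scale. Their cancellation is the reason why (\ref{eq:limit}) needs no
logarithmic counterterm.

\subsection{Existence of the limit}
We have $E_n\geq F(u^*)$, so Lemma \ref{le:lower} bounds the negative part of
$E_n-V^*$, while (\ref{eq:Eup}) bounds its mean. Therefore
\begin{equation}
\label{eq:EV}
 \E|E_n-V^*|\leq CL^{-1/13},\qquad L\leq n\leq L^{21}.
\end{equation}
Let $n\leq n'\leq n^2$ and $L=\lfloor n^{1/10}\rfloor$. By (\ref{eq:chaos}), the
functions (\ref{eq:V}) built with $n'$ and with $n$ differ on ${\cal K}$ by
$2g^2(S_{n'}-S_n)+\Or(L^{1/2}n^{-1/6})$. So (\ref{eq:EV}) gives Proposition
\ref{pr:cauchy} for $n'\leq n^2$. The general case follows by summing along
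$n,n^2,n^4,\ldots$

\medskip\noindent{\it Proof of Theorem \ref{th:limit}.}
Condition on $\chi$ and put $a_k=\chi_k+\theta$, with $\theta=1-\chi_1$. By
(\ref{eq:airy}), almost surely (\ref{eq:hyp}) holds for some $\kappa$ and
$S_n-\overline S_n$ converges. The maximum in (\ref{eq:limit}) is
$E_n+\theta/2$. Proposition \ref{pr:cauchy} gives conditional convergence in
$L^1$, uniformly for $g\leq g_0$. The statement about $g\to0$ follows from this
uniformity, since it is clear at fixed $n$.

The variable $E_n$ is a $g$-Lipschitz function of the $g_{ijkl}$. Its variance is
thus at most $g^2$, and the convergence also holds in $L^2$. For the lower bound
let $u$ be a maximizer, and let $u_\leq$ and $u_>$ be its parts with indices
$k\leq d$ and $k>d$. Apply (\ref{eq:RS}) with $b_k=a_k-t$ for $k>d$ and
$b_k=a_k$ otherwise, where $t=\kappa d^{2/3}/2$:
\[
 \E E_n+\frac t2\,\E|u_>|^2\leq2g^2S_n+4g^2t\sum_{k>d}a_k^{-2}.
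\]
Proposition \ref{pr:cauchy} gives $\E E_n\geq2g^2S_n-C$. Hence
$\E|u_>|^2\leq Cd^{-1/3}\leq1/2$ for a $d$ independent of $n$. Projecting $E_n$
on the variables $g_{iijj}$ and integrating by parts,
\[
\fl
 {\rm Var}(E_n)\geq g^2\sum_{i,j\leq d}\bigl(\E\,u_i^2u_j^2\bigr)^2
 \geq\frac{g^2}{d^2}\bigl(\E|u_\leq|^4\bigr)^2\geq\frac{g^2}{16d^2}.
\]
This bound passes to the limit. \hfill$\square$

\section{The spherical $2+4$ model near $T_c=1$:}
\label{sec:sph}
From now on (\ref{eq:window}) holds and $L=\lfloor N^{1/10}\rfloor$. For
$\eta\in\R^M$ put $K_M(\eta)=\sqrt{M/6}\;\Gamma(\eta/\sqrt M)$, with $\Gamma$
independent of $W$. Define
\begin{equation}
 Z^{(0)}=\int\exp\bigl[\beta H(\sigma)+K_N(\sigma)-N/12\bigr]\,\rmd\sigma,
\end{equation}
where $\rmd\sigma$ is the uniform probability on the sphere $|\sigma|^2=N$. The
covariance of $K_N$ is $NQ^4/6$. In the replica Lagrangian it produces exactly
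the term $\frac1{12}\sum_{a\neq b}Q_{ab}^4$.

\begin{proposition}
\label{pr:sph}
Theorem \ref{th:main} holds with $Z^{(0)}$ in place of $Z_N$.
\end{proposition}

\subsection{Auxiliary estimates}
The first estimate is a form of the argument of \cite{GT}.

\begin{lemma}
\label{le:GT}
Let $\pi$ be a probability measure and $X$ a centred Gaussian field with bounded
covariance ${\cal C}$. Put
${\cal Z}=\int\rme^{X(\sigma)-{\cal C}(\sigma,\sigma)/2}\rmd\pi$ and
$J=\ln\int\!\!\int\rme^{3{\cal C}/2}\rmd\pi\,\rmd\pi$. Then
$\E|\ln{\cal Z}|\leq4J+2$.
\end{lemma}

\begin{proof}
Define ${\cal Z}_t$ and its Gibbs average $\langle\cdot\rangle_t$ from the field
$\sqrt tX$, and put $\ell(t)=-\E\ln{\cal Z}_t$. Integration by parts and Jensen's
inequality give, for $t\leq1$,
\[
\fl
 \ell'(t)=\hf\E\langle{\cal C}\rangle_t\leq\E\ln\langle\rme^{{\cal C}/2}\rangle_t
 \leq\ln\int\!\!\!\int\rme^{(t+1/2){\cal C}}\rmd\pi\,\rmd\pi+2\ell(t)
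 \leq J+2\ell(t).
\]
So $\ell(1)\leq4J$. Finally $\E(\ln{\cal Z})_+\leq\E{\cal Z}=1$.
\end{proof}

The two-spin spherical model at inverse temperature $b$ has free energy
\begin{equation}
\label{eq:Phi}
 \Phi(b)=\frac{b^2}{4}-\omega(b),\qquad
 \omega(b)=\int_1^{\max(b,1)}\frac{(x-1)^2}{2x}\,\rmd x .
\end{equation}
One has $\Phi(b)\leq b-\frac34-\frac12\ln b$, with equality for $b\geq1$. For a
subspace $\cU\subset\R^N$, let $I_\cU(b)$ be the average of $\rme^{bH(\sigma)}$
over $\sigma\in\cU$ with $|\sigma|^2=N$. Put $\theta=1-\chi_1^N$ and
$a_k=\chi_k^N+\theta$. The next two lemmas are proved in \ref{app:spec}.

\begin{lemma}
\label{le:int}
There is an event ${\cal R}$ of overwhelming probability, depending only on the
eigenvalues, on which the following hold.

(a) $\chi_k^N\asymp k^{2/3}$ for $k\geq L$, and for $L\leq\ell\leq3L$
\[
\fl
 \sum_{k>\ell}\ln(2-\lambda_k)=\frac N2+\Or(L\ln N),\qquad
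 N^{1/3}-\sum_{k>\ell}\frac1{\chi_k^N}\asymp L^{1/3}.
\]

(b) If $\cU$ has codimension at most $2L+1$ and $0\leq b\leq3$, then
\[
 \ln I_\cU(b)\leq N\Phi(b)+N^{1/3}L^{2/3}(b-1)_++CL .
\]

(c) If $\cU$ has codimension at most $2L$ and is orthogonal to the top $L$
eigenvectors, then $\ln I_\cU(1)\geq N/4-CL\ln N$.
\end{lemma}

\begin{lemma}
\label{le:edge}
Let ${\cal G}_\kappa$ be the event that ${\cal R}$ holds, $|\theta|\leq1/\kappa$,
and $a_k\geq\kappa k^{2/3}$ for all $k\leq N$. Then
$\liminf_N\Prob({\cal G}_\kappa)\to1$ as $\kappa\to0$. Moreover
$S_N-S_d-N^{1/3}+\overline S_d\to0$ in probability when first $N\to\infty$ and
then $d\to\infty$.
\end{lemma}

We also need a two-replica form of (b). If $\sigma$ and $\sigma'$ have overlap
$Q$, the vectors $(\sigma\pm\sigma')/\sqrt2$ are orthogonal, have squared norms
$N(1\pm Q)$, and carry the same total energy. Apply (b) to one of them at a
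fixed value of the other, and then to the other. For a uniform pair with overlap
$Q$ in a subspace of codimension at most $2L$, and for $1\leq b\leq3/2$, this
gives on ${\cal R}$
\begin{equation}
\label{eq:pair}
\fl
 \ln{\rm Av}\;\rme^{bH(\sigma)+bH(\sigma')}\leq
 N\Phi(b+bQ)+N\Phi(b-bQ)+CN^{1/3}L^{2/3}(b-1+|Q|)+CL .
\end{equation}
Finally, the overlap $P$ of two independent uniform points on a sphere of $\R^M$,
$M\geq3$, has density proportional to $(1-P^2)^{(M-3)/2}$. This density is at
most
\begin{equation}
\label{eq:dens}
 C\sqrt M\,\exp(-MP^2/2-MP^4/4).
\end{equation}

\subsection{Reduction to the ground state}
Condition on $W$, assume ${\cal G}_\kappa$, and use the basis of eigenvectors;
the law of $\Gamma$ is unchanged. Set
\begin{equation}
 \sigma=\sqrt{N\tau}\,u,\qquad \Lambda=\beta\tau N^{1/3},\qquad
 g=\frac{\tau N^{1/6}}{\beta\sqrt6}\to\frac{c}{\sqrt6}.
\end{equation}
Then $\Lambda^2g^2=N\tau^4/6$ and $\Lambda(1/\tau-1)=N^{1/3}$. On the sphere
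$|u|^2=1/\tau$,
\begin{equation}
 \beta H(\sigma)+K_N(\sigma)=\beta N+\frac{\Lambda\theta}{2\tau}+\Lambda F(u).
\end{equation}
We use Section \ref{sec:ground} with $n=N$, and put
\begin{equation}
 \Omega=N\Phi(\beta)-\frac{N\tau^3}{3}+\frac{N\tau^4}{4}+\frac{\Lambda\theta}{2}.
\end{equation}

{\it Upper bound.} Apply (\ref{eq:kahane}) with $\varrho=1/\tau$. Its last term
equals
\begin{equation}
\label{eq:onsager}
 \frac N{12}-\frac{N\tau^3}{3}+\frac{N\tau^4}{4}.
\end{equation}
Along each ray the exponent on the right of (\ref{eq:kahane}) is quadratic in
$|\sigma|$, with coefficients at most $N^2$ w.o.p. At a cost $\Or(\ln N)$ in the
logarithm, we may thus replace the spherical average by $(2\pi\rme)^{-N/2}$
times the Lebesgue integral over the shell $N\leq|\sigma|^2\leq N+N^{-5}$.

Insert (\ref{eq:square}) with the $\nu(x)$ of Lemma \ref{le:upper}. At fixed $x$,
extend the Gaussian integral over the $\sigma_k$, $k>L$, to the whole space. By
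Lemma \ref{le:int}(a) and Taylor's formula, its determinant satisfies
\[
\fl
 \sum_{k>L}\ln\bigl[\beta N^{-2/3}(\chi_k^N+\theta+\nu)\bigr]
 =N\ln\beta+\frac N2+(\theta+\nu)N^{1/3}+\Or(L\ln N).
\]
The term in $\nu$ cancels the term $\Lambda\nu(\varrho-1)/2=\nu N^{1/3}/2$ coming
from (\ref{eq:square}). The integral over the first $L$ coordinates costs another
$\Or(L\ln N)$. Since $L\ln N=o(\Lambda)$, we obtain
\begin{equation}
\label{eq:Zup}
 \E\ln Z^{(0)}\leq\Omega+\Lambda\,\E V^*+o(\Lambda).
\end{equation}

{\it Lower bound.} Take $u^*$ and $\cV$ from Lemma \ref{le:lower}, and condition
on the data listed there. Let $\cU$ be the orthogonal complement of $\cV$, $au^*$
and $\nabla\Gamma(u^*)$. Its codimension $\ell$ is at most $2L$. Consider the
band
\[
 \sigma=\sqrt{N\tau}\,u^*+\sqrt{1-\tau}\,\tilde\sigma,\qquad
 \tilde\sigma\in\cU,\quad|\tilde\sigma|^2=N .
\]
Since $\beta(1-\tau)=1$, on the band
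\[
\fl
 \beta H(\sigma)+K_N(\sigma)=\beta\tau N+\Lambda\theta/2+\Lambda F(u^*)
 +H(\tilde\sigma)+\tilde K(\tilde\sigma).
\]
Here $\tilde K$ is a centred Gaussian field. Half its variance is
(\ref{eq:onsager}), and at overlap $Q=\tilde\sigma\cdot\tilde\sigma'/N$ its
covariance satisfies
\[
 {\cal C}\leq N\bigl(\tau^2Q^2+2\tau|Q|^3/3+Q^4/6\bigr).
\]
Apply Lemma \ref{le:GT} to $\tilde K$, with $\pi$ proportional to
$\rme^{H(\tilde\sigma)}$. We use (\ref{eq:pair}) with $b=1$, the bound
(\ref{eq:dens}), Lemma \ref{le:int}(c) and $\omega(1+|Q|)\geq|Q|^3/12$. The terms
$NQ^2/2$ and $NQ^4/4$ cancel, and
\[
\fl
 J\leq\max_{|Q|\leq1}\Bigl[\frac32N\tau^2Q^2+N^{1/3}CL^{2/3}|Q|
 -\Bigl(\frac1{12}-\tau\Bigr)N|Q|^3\Bigr]+CL\ln N=\Or(L\ln N),
\]
because $N\tau^6$ is bounded.

It remains to thicken the band. The projection $\xi$ of a uniform $\sigma$ on
$\cU^\perp$ has density $\rme^{\Or(L)}(1-|\xi|^2/N)^{(N-\ell-2)/2}$. So it lies
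within $N^{-2}$ of $\sqrt{N\tau}\,u^*$ with probability
$(1-\tau)^{N/2}\rme^{\Or(L\ln N)}$. W.o.p.\ the Hamiltonian is $N$-Lipschitz on
the ball, and this displacement changes it by $\Or(1)$. Collecting terms, and
using $\beta\tau+\frac12\ln(1-\tau)+\frac14=\Phi(\beta)$, we find
\begin{equation}
\label{eq:Zlow}
 \E\bigl[\Omega+\Lambda V^*-\ln Z^{(0)}\bigr]_+=o(\Lambda).
\end{equation}

\medskip\noindent{\it Proof of Proposition \ref{pr:sph}.}
By (\ref{eq:Zup}), (\ref{eq:Zlow}) and (\ref{eq:EV}), we have
$\E|\ln Z^{(0)}-\Omega-\Lambda E_N|=o(\Lambda)$, uniformly on ${\cal G}_\kappa$.
Note that $2\Lambda g^2N^{1/3}=N\tau^3(1-\tau)/3$. For fixed $d$, Proposition
\ref{pr:cauchy} then gives
\begin{eqnarray*}
\fl
 \frac{\ln Z^{(0)}-N\Phi(\beta)+N\tau^4/12}{\Lambda}
 =\Bigl[E_d+\frac\theta2-2g^2\overline S_d\Bigr]\\
 +\,2g^2\bigl(S_N-S_d-N^{1/3}+\overline S_d\bigr)+\Or(d^{-1/130})+o(1),
\end{eqnarray*}
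with errors measured in conditional $L^1$ norm on ${\cal G}_\kappa$. The bracket
is a continuous function of $\chi_1^N,\ldots,\chi_d^N$, $g$ and
$\Gamma|_{\R^d}$. It converges in law, jointly with the $\chi_k^N$, to the $d$-th
term of (\ref{eq:limit}). Let $N\to\infty$, then $d\to\infty$, then $\kappa\to0$,
and use Lemma \ref{le:edge} and Theorem \ref{th:limit}. \hfill$\square$

\section{From spherical to Ising spins:}
\label{sec:ising}
For $0\leq k\leq N$ put $M=N-k$ and write $\sigma=(\sigma_I,\eta)$. Let $\pi_k$
be the uniform probability on the set where $\sigma_I\in\{\pm1\}^k$ and
$|\eta|^2=M$. Define
\begin{equation}
 Z^{(k)}=\int\exp\bigl[\beta H(\sigma)+K_M(\eta)-M/12\bigr]\,\rmd\pi_k ,
\end{equation}
with Gibbs average $\langle\cdot\rangle$, so that $Z^{(N)}=Z_N$. Two replicas
have block overlaps $Q_I=\sigma_I\cdot\sigma_I'/k$ and $P=\eta\cdot\eta'/M$, and
$NQ=kQ_I+MP$.

Let $\varphi(x,\lambda)$ be a function of a real variable and of the eigenvalues.
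Assume that it is bounded, together with its first four derivatives in $x$,
uniformly in $N$. For any constant $x_N$ put
\begin{equation}
 \psi(x)=\varphi\bigl(N^{-1/6}(x-x_N),\lambda\bigr).
\end{equation}
Theorem \ref{th:main} follows from Proposition \ref{pr:sph} and the next
statement.

\begin{proposition}
\label{pr:comp}
In the regime (\ref{eq:window}), $\E\psi(\ln Z_N)-\E\psi(\ln Z^{(0)})\to0$.
\end{proposition}

We convert the spins one by one, in the manner of Lindeberg, until
$M_0=\lfloor N^{11/24}\rfloor$ spherical spins are left. These are then treated
together.

\subsection{Size of the overlaps}
\begin{lemma}
\label{le:num}
There is a constant $C_0$ such that, for $M\geq3$ or $M=0$, w.o.p.
\begin{equation}
\label{eq:num}
\fl
 \bigl(Z^{(k)}\bigr)^2\Bigl\langle\exp\Bigl[\frac{N|Q|^3}{40}\,
 {\bf 1}_{|Q|\geq C_0\tau}+\frac M2(P-Q)^2\Bigr]\Bigr\rangle
 \leq\rme^{2N\Phi(\beta)+CN^{1/3}}.
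\end{equation}
\end{lemma}

\begin{proof}
We bound the mean of the left side given the eigenvalues, on ${\cal R}$, and use
Markov's inequality. The average over $K_M$ gives a factor $\rme^{MP^4/6}$. The
average over the eigenvectors is bounded by (\ref{eq:pair}). Under
$\pi_k\times\pi_k$ each value of $Q_I$ has probability at most $\rme^{-kQ_I^2/2}$,
and $P$ obeys (\ref{eq:dens}). Also $kQ_I^2+MP^2\geq NQ^2+M(P-Q)^2$. It therefore
suffices to bound
\[
 \Psi(Q)=\Phi(\beta+\beta Q)+\Phi(\beta-\beta Q)-2\Phi(\beta)-Q^2/2 .
\]
For $|Q|\geq C_0\tau$ with $C_0$ large, (\ref{eq:Phi}) gives
\[
\fl
 \Psi(Q)\leq\hf(\beta^2-1)Q^2+2\omega(\beta)-|Q|^3/18\leq-|Q|^3/20 .
\]
For $|Q|<C_0\tau$, the inequality stated after (\ref{eq:Phi}) gives
\[
 \Psi(Q)\leq-\hf\ln(1-Q^2)-\hf Q^2=\Or(\tau^4).
\]
The error terms in (\ref{eq:pair}) are $o(N|Q|^3)$ in the first range and
$o(N^{1/3})$ in the second.
\end{proof}

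\begin{lemma}
\label{le:over}
Let $M\geq M_0$, and suppose that, for a fixed $C_2$,
\begin{equation}
\label{eq:boot}
 \Prob\bigl(\ln Z^{(k)}\geq N\Phi(\beta)-C_2N^{1/3}\bigr)\geq1/4 .
\end{equation}
Then $\E\langle{\bf 1}_{|P|>\delta}\rangle\leq N^{-100}$ for large $N$, uniformly
in $k$, where
\begin{equation}
 \delta=\delta_M=\bigl(N^{-1/6}+N^{1/6}M^{-1/2}\bigr)\ln N .
\end{equation}
\end{lemma}

\begin{proof}
Let ${\cal A}$ be the event on which (\ref{eq:num}) and the inequality inside
(\ref{eq:boot}) both hold. Its probability is at least $1/5$. On ${\cal A}$,
Jensen's inequality gives $\langle Q^2\rangle\leq C\tau^2$ and
$M\langle(P-Q)^2\rangle\leq CN^{1/3}$.

Now $\ln Z^{(k)}$ is a convex function of the underlying standard Gaussian
variables. Its squared gradient is
$\beta^2N\langle Q^2\rangle/2+M\langle P^4\rangle/6$, which on ${\cal A}$ is at
most $CN^{2/3}$. By Gaussian concentration the disorder lies w.o.p.\ within
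distance $\ln N$ of ${\cal A}$. Convexity then gives, w.o.p.,
\begin{equation}
\label{eq:Zk}
 \ln Z^{(k)}\geq N\Phi(\beta)-CN^{1/3}\ln N .
\end{equation}
Insert this in (\ref{eq:num}). If $|P|>\delta$, then either $|Q|\geq C_0\tau$ or
$M(P-Q)^2\geq N^{1/3}\ln^2N$. Markov's inequality for the Gibbs measure
completes the proof.
\end{proof}

\subsection{Terms $\Or(P^4)$: replacement of one spin}
\begin{lemma}
\label{le:step}
If $M>M_0$ and (\ref{eq:boot}) holds, then
\begin{equation}
\label{eq:step}
\fl
 \bigl|\E\psi(\ln Z^{(k+1)})-\E\psi(\ln Z^{(k)})\bigr|\leq C\epsilon_M,\qquad
 \epsilon_M=N^{-1/6}\Bigl(\delta^6+\frac1M\Bigr)+\delta^8+\frac\delta M .
\end{equation}
\end{lemma}

\begin{proof}
The support of $\pi_{k+1}$ is the part of the support of $\pi_k$ on which the
first coordinate $s$ of $\eta$ equals $\pm1$. Let $\tilde Z$ and
$\langle\cdot\rangle_\sim$ be defined by the Hamiltonian of $Z^{(k)}$ and the
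measure $\pi_{k+1}$. We pass from $Z^{(k)}$ to $\tilde Z$, and then to
$Z^{(k+1)}$. Put $\hat\psi=(\psi''-\psi')/2$, and note that the first four
derivatives of $\psi$ are $\Or(N^{-1/6})$.

{\it A random direction.} Rotations of $\eta$ preserve the law of the Hamiltonian
and do not change the eigenvalues. So we may take $s=\eta\cdot o$, where $o$ is
an independent uniform unit vector. Let $f(s)$ be the indicator of
$\bigl||s|-1\bigr|\leq N^{-5}$, normalized so that $\E_of(\eta\cdot o)=1$, and put
\[
 X=\langle f(\eta\cdot o)\rangle-1 .
\]
The Hamiltonian is w.o.p.\ $N$-Lipschitz. Up to errors $\Or(N^{-3})$, therefore,
$\ln\tilde Z=\ln Z^{(k)}+\ln(1+X)$, and $\langle\cdot\rangle_\sim$ is obtained by
giving each replica the weight $f/(1+X)$. Since $f\leq CN^5$, Lemma
\ref{le:over} lets us assume, in averages over at most four replicas, that all
$|P_{ab}|\leq\delta$ for $a\neq b$.

For $n\leq4$ replicas with overlap matrix ${\bf P}$, the vector
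${\bf s}=(\eta^a\cdot o)_a$ has density
\[
\fl
 \frac{1-n(n+2)/(4M)+\Or(M^{-2})}{(2\pi)^{n/2}\sqrt{\det{\bf P}}}
 \Bigl(1-\frac{{\bf s}\cdot{\bf P}^{-1}{\bf s}}{M}\Bigr)^{(M-n-2)/2}.
\]
At ${\bf s}\in\{\pm1\}^n$ this is the Gaussian density with covariance
${\bf P}$, multiplied by $1+n/(2M)+\Or(\delta/M)$. The term $n/(2M)$ cancels
against the normalizations of the $n$ factors $f$. Let each $\gamma_a(s)$ be
either $1$ or ${\rm sgn}\,s$. Up to $\Or(\delta/M)$, the average
$\E_o\prod_a\gamma_a(s^a)f(s^a)$ is then an analytic function of the $P_{ab}$
that does not depend on $M$. Its Taylor series is given by the diagram formula
\begin{equation}
\label{eq:diag}
 \sum_{(n_{ab})}\;\prod_{a<b}\frac{P_{ab}^{n_{ab}}}{n_{ab}!}\;
 \prod_a\Bigl[\frac12\sum_{s=\pm1}\gamma_a(s)\,{\rm He}_{d_a}(s)\Bigr].
\end{equation}
The sum runs over diagrams with $n_{ab}$ lines between $a$ and $b$. Here $d_a$ is
the number of lines at $a$, and ${\rm He}_d$ is the monic Hermite polynomial.

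Replacing $f$ by $f-1$ at a vertex removes the diagrams in which that vertex is
isolated. Since ${\rm He}_2(1)=0$ and ${\rm He}_4(1)=-2$, such a vertex has at
least four lines. Thus $\E_oX=0$ and, up to $\Or(\delta/M)$,
\begin{equation}
\label{eq:mom}
\fl
 \E_oX^2=\frac{\langle P^4\rangle}{6}+\Or(\delta^6),\qquad
 \E_oX^3=\Or(\delta^6),\qquad \E_oX^4=\Or(\delta^8).
\end{equation}
Expand $\psi(\ln Z^{(k)}+\ln(1+X))$ to third order in $X$. The remainder is
$\Or(X^4)$; for $X<-1/2$ this holds because $\psi$ is bounded. Hence
\begin{equation}
\label{eq:first}
\fl
 \E\psi(\ln\tilde Z)-\E\psi(\ln Z^{(k)})
 =\frac16\,\E\bigl[\hat\psi(\ln Z^{(k)})\langle P^4\rangle\bigr]+\Or(\epsilon_M).
\end{equation}

{\it The quartic field.} On the support of $\pi_{k+1}$, passing from $K_M$ to the
field $K_{M-1}$ of the remaining spherical spins changes the covariance by
\[
\fl
 \Delta=\frac{(MP-ss')^4}{6(M-1)^3}-\frac{MP^4}{6}=\Delta_0+\Or(1/M),\qquad
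 \Delta_0=\frac{P^4}{2}-\frac23P^3\,{\rm sgn}(ss').
\]
Interpolate linearly between the two covariances, subtracting half the variance
from the exponent. Integration by parts gives
\[
 \frac{\rmd}{\rmd t}\E\psi(\ln Z_t)
 =\E\bigl[\hat\psi(\ln Z_t)\langle\Delta\rangle_t\bigr].
\]
Each further derivative produces finitely many terms with one more factor
$\Delta$, taken between two distinct replicas. The second derivative is
therefore $\Or(N^{-1/6}\E\langle\Delta^2\rangle_t)$. Since $\Delta$ is bounded,
the same rule and Gronwall's inequality give
\[
\fl
 \E\langle\Delta^2\rangle_t\leq C\,\E\langle\Delta^2\rangle_\sim
 \leq C\bigl[\delta^6+M^{-2}+\Prob(X<-1/2)\bigr].
\]
Up to $\Or(\epsilon_M)$, then, only the first derivative at $t=0$ contributes.

Put $\Theta=\langle f(s)f(s')\Delta_0\rangle$, so that
$\langle\Delta\rangle_\sim=\Theta/(1+X)^2+\Or(1/M)$. By (\ref{eq:diag}), up to
$\Or(\delta/M)$,
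\[
\fl
 \E_o\Theta=\Bigl(\frac12-\frac23\Bigr)\langle P^4\rangle+\Or(\delta^6),\qquad
 \E_o\Theta X=\Or(\delta^7).
\]
Expand $\hat\psi(\ln\tilde Z)/(1+X)^2$ to first order in $X$. On $|X|\leq1/2$ the
remainder contributes $\Or(N^{-1/6}\delta^3\,\E X^2)$. On $|X|>1/2$ it contributes
$\Or(\E X^4)$, because $|\Theta|\leq2(1+X)^2$. Therefore
\begin{equation}
\label{eq:second}
\fl
 \E\psi(\ln Z^{(k+1)})-\E\psi(\ln\tilde Z)
 =-\frac16\,\E\bigl[\hat\psi(\ln Z^{(k)})\langle P^4\rangle\bigr]+\Or(\epsilon_M).
\end{equation}
The fourth order terms in (\ref{eq:first}) and (\ref{eq:second}) cancel.
\end{proof}

Up to powers of $\ln N$, the sums over $M_0<M\leq N$ of $\delta_M^6$,
$\delta_M^8$ and $\delta_M/M$ are $\Or(N^{1/12})$, $\Or(N^{-1/24})$ and
$\Or(N^{-1/16})$. Hence $\sum\epsilon_M\to0$.

We can now verify (\ref{eq:boot}) by induction on $k$. Fix $C_2>c^4/12$. Take
$x_N=N\Phi(\beta)-C_2N^{1/3}$ and a smooth $\varphi$ that increases from $0$ at
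$x\leq0$ to $1$ at $x\geq1$. Proposition \ref{pr:sph} gives
$\E\psi(\ln Z^{(0)})\to1$. If (\ref{eq:boot}) holds for all indices below $k$,
then Lemma \ref{le:step} gives $\E\psi(\ln Z^{(k)})\geq1-o(1)$, uniformly in $k$.
So (\ref{eq:boot}) holds for $k$. Lemma \ref{le:step} thus applies at every step
and, for every admissible $\psi$,
\begin{equation}
\label{eq:most}
 \E\psi(\ln Z^{(N-M_0)})-\E\psi(\ln Z^{(0)})\to0 .
\end{equation}

\subsection{The remaining spins}
Now let $M=M_0$ and $k=N-M$. Let $Z'$ and $\langle\cdot\rangle'$ refer to the
first $k$ Ising spins alone, with Hamiltonian $\beta H(\sigma_I,0)$. This is an
SK model of size $k$ at inverse temperature $\beta'=\beta\sqrt{k/N}$, and it also
satisfies (\ref{eq:window}). Given its couplings, both $Z^{(k)}$ and $Z_N$ have
mean $Z'\rme^{v}$, where $v=\beta^2(N^2-k^2)/(4N)$.

By Markov's inequality and (\ref{eq:Zk}), we have
$\ln Z'\geq k\beta'^2/4-C\sqrt N$ w.o.p. Lemma \ref{le:num} for this Ising model
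then gives $\ln\langle\rme^{k|Q_I|^3/40}\rangle'\leq C\sqrt N$ w.o.p. Use
$Q_I^2\leq\tau^2+|Q_I|^3/\tau$ and Jensen's inequality, which applies because
$M/\tau=o(k)$. We get
\begin{equation}
\label{eq:cav}
 \E\ln\bigl\langle\rme^{2MQ_I^2}\bigr\rangle'
 \leq CM\Bigl(\tau^2+\frac{1}{\tau\sqrt N}\Bigr)=\Or(N^{1/8}).
\end{equation}

The part of $\beta H$ that involves $\eta$ has covariance
\[
 \beta^2\Bigl(\frac{kM}{N}Q_IP+\frac{M^2P^2}{2N}\Bigr)\leq\frac43M|Q_IP|+1 .
\]
For $Z^{(k)}$ one must add $MP^4/6$. Apply Lemma \ref{le:GT}, with $\pi$ the
product of $\langle\cdot\rangle'$ and the uniform measure for $\eta$, on the
sphere or on the cube. By (\ref{eq:dens}) in the first case and the binomial
bound in the second,
$J\leq\ln\langle\rme^{2MQ_I^2}\rangle'+C\ln N$. So, by (\ref{eq:cav}), both
$\ln Z^{(k)}$ and $\ln Z_N$ are within $\Or(N^{1/8})$ of $\ln Z'+v$ in $L^1$.

Since $N^{1/8}=o(N^{1/6})$, this and (\ref{eq:most}) prove Proposition
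\ref{pr:comp}, and with it Theorem \ref{th:main}.

\section{Discussion and Conclusions:}
\label{sec:conc}
The scale $N^{-1/6}$ has a simple origin. The ordered component of the spins has
squared norm $N\tau$. Turning it among the top eigenvectors changes the quadratic
energy by an amount of order $\tau N^{1/3}$, and the quartic energy by an amount
of order $\tau^2N^{1/2}$. The two are comparable precisely in the regime
(\ref{eq:window}). Both are then large, which is why the limit is a ground state
problem although the temperature tends to $T_c$.

For the zero field model with Gaussian couplings and
$\tau N^{1/6}\to c\in(0,\infty)$, we have shown the following.
\begin{itemize}
\item On the scale $N^{1/6}$ of its fluctuations, the Ising free energy has the
same limit law as that of the spherical model with an added four-spin
interaction of covariance $NQ^4/6$. In this sense the fourth order theory is
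exact.
\item This law is that of the renormalized maximum (\ref{eq:limit}). The RS term
is the only counterterm, and the rest converges at a polynomial rate given the
spectrum.
\end{itemize}

Two questions are left open. We expect ${\cal E}(g)$, suitably centred and
rescaled, to approach the fixed temperature law of \cite{OAI} as $g\to\infty$.
Our estimates are not uniform in that limit. We also expect that replica symmetry
breaking appears in this regime through rare samples in which two maxima of
(\ref{eq:limit}), not related by a change of sign, are almost degenerate. The
results above concern the free energy and do not describe the overlap
distribution.

\appendix
\section{Spectral estimates: details}
\label{app:spec}
Let $\rho$ be the semicircle law on $[-2,2]$, and put
$\overline\chi_k=(3\pi k/2)^{2/3}$. Besides the convergence of the $\chi_k^N$, we
use three known results.
\begin{enumerate}
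\item Rigidity \cite{EYY}. Let $\rho([\gamma_k,2])=k/N$. For every $\epsilon>0$,
w.o.p.\ $|\lambda_k-\gamma_k|\leq N^{\epsilon-2/3}\min(k,N+1-k)^{-1/3}$ for all
$k$.
\item The optimal local law \cite[Theorem 1.1]{BMP}, at the edge. There are
$C,\eta_0>0$ such that, for $z=2+\rmi\eta$ with $0<\eta\leq\eta_0$,
\begin{equation}
\label{eq:BMP}
 \E\,\Bigl|\frac1N\sum_k\frac1{z-\lambda_k}-\int\frac{\rmd\rho(x)}{z-x}\Bigr|^2
 \leq\frac{C}{(N\eta)^2}.
\end{equation}
\item The estimate
$\Prob(|\chi_k-\overline\chi_k|>k^{1/4})\leq Ck^{-7/6}\ln k$ for large $k$, from
\cite{LS}; see equation (2.2) of \cite{DH2}. By the Borel-Cantelli lemma,
almost surely
\begin{equation}
\label{eq:airy}
 \chi_k=\overline\chi_k+\Or(k^{1/4}).
\end{equation}
\end{enumerate}

\noindent{\it Proof of Lemma \ref{le:int}.}
Let ${\cal R}$ be the rigidity event with $\epsilon=1/100$. For $z=b+1/b$ with
$0<b\leq1$ one has
\begin{equation}
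\label{eq:sc}
 \int\frac{\rmd\rho(x)}{z-x}=b,\qquad\int\ln(z-x)\,\rmd\rho(x)=\frac{b^2}{2}-\ln b .
\end{equation}
Part (a) follows by comparing the sums with these integrals at $b=1$.

Let $\lambda_k'$ be the eigenvalues of the compression of $W$ to $\cU$. They
interlace the $\lambda_k$. For $b>0$ and $z>\lambda_1'$, polar coordinates give
\begin{equation}
\label{eq:polar}
 I_\cU(b)=\rme^{(bz-1)N/2}\,\prod_k\bigl[b(z-\lambda_k')\bigr]^{-1/2}\;
 \frac{p(N)}{p_0(N)}.
\end{equation}
Here $p$ and $p_0$ are the densities of $\sum_k\xi_k^2/[b(z-\lambda_k')]$ and of
$\sum_k\xi_k^2$, with independent standard Gaussian $\xi_k$. Since
$L=o(\sqrt N)$, we have $p_0(N)\asymp N^{-1/2}$.

For (b) take $z=z_b+(L/N)^{2/3}$, where $z_b=b+1/b$ for $b\leq1$ and $z_b=2$
otherwise. All the numbers $b(z-\lambda_k)$ are bounded above. Hence $p$ is
bounded, as it already is for two terms of the sum. By interlacing and rigidity,
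\[
\fl
 \ln I_\cU(b)\leq\frac N2\Bigl[bz-1-\ln b-\int\ln(z-x)\,\rmd\rho(x)\Bigr]+CL .
\]
By (\ref{eq:sc}) the bracket equals $2\Phi(b)$ at $z_b$. Between $z_b$ and $z$ its
derivative is at most $(b-1)_++C(L/N)^{1/3}$. This proves (b).

For (c) take $b=1$ and $z=2$, which is allowed because
$\lambda_{k+L}\geq\lambda'_k\geq\lambda_{k+\ell}$, where $\ell\leq2L$ is the
codimension. By (a), the mean of $\sum_{k\geq2}\xi_k^2/(2-\lambda_k')$ falls
short of $N$ by an amount of order $N^{2/3}L^{1/3}$. Its standard deviation is
$\Or(N^{2/3}L^{-1/6})$. Since $2-\lambda_1'\asymp(L/N)^{2/3}$, the term $k=1$ has
density at least $\rme^{-CL}$ at all points of order $N^{2/3}L^{1/3}$. Thus
$p(N)\geq\rme^{-CL}$, and (\ref{eq:polar}) together with (a) gives (c).
\hfill$\square$

\medskip\noindent{\it Proof of Lemma \ref{le:edge}.}
With $\eta=tN^{-2/3}$ and $1\leq t\leq\eta_0N^{2/3}$, the bound (\ref{eq:BMP})
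reads
\begin{equation}
\label{eq:edge}
\fl
 \sum_k\frac1{\chi_k^N+\rmi t}=N^{1/3}-\sqrt{\rmi t}+\Or(tN^{-1/3})+\xi_t,\qquad
 \E|\xi_t|^2\leq Ct^{-2}.
\end{equation}
With probability at least $1-Ct_0^{-2}$ we have $|\xi_t|\leq1$ for all dyadic
$t\geq t_0$ in this range. The imaginary part of (\ref{eq:edge}) then shows that
at most $Ct^{3/2}$ of the $\chi_k^N$ lie in $[-t,t]$. For larger $t$ this bound is
trivial. Since $\chi_1^N$ is tight, the first statement follows.

For the second, define
\[
 \Xi_{d,t}=\sum_k\Bigl[\frac{{\bf 1}_{k>d}}{\chi_k^N+\theta}
 -\frac{\chi_k^N}{(\chi_k^N)^2+t^2}\Bigr].
\]
At fixed $t$, the real part of (\ref{eq:edge}) gives
\[
 S_N-S_d-N^{1/3}=\Xi_{d,t}-\sqrt{t/2}+{\rm Re}\,\xi_t+o(1).
\]
On ${\cal G}_\kappa$ the terms of $\Xi_{d,t}$ are $\Or(k^{-4/3})$, uniformly in
$N$. So $\Xi_{d,t}$ converges in law to the same sum for the Airy process. In that
sum replace $\chi_k$ and $\chi_k+\theta$ by $\overline\chi_k$. By
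(\ref{eq:airy}) the error is at most a finite random constant times
\[
 d^{-1/12}+\sum_k\frac{k^{1/4}}{k^{4/3}+t^2}.
\]
Up to $\Or(d^{-2/3}+1/t)$, the resulting deterministic sum equals
\[
\fl
 \int_0^\infty\Bigl[\frac{{\bf 1}_{x>\overline\chi_d}}{x}-\frac{x}{x^2+t^2}\Bigr]
 \frac{\sqrt x}{\pi}\,\rmd x=\sqrt{t/2}-\frac2\pi\sqrt{\overline\chi_d}
 =\sqrt{t/2}-\overline S_d .
\]
Letting $N\to\infty$, then $t\to\infty$ and then $d\to\infty$ completes the
proof. \hfill$\square$

\end{document}
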